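# On Non-Private Convex Problems with a Single Traceable Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Voitovych et al. showed that every $\ell_p$ geometry with $p<\infty$ contains a stochastic convex optimization (SCO) problem on which accurate, sample-efficient learners expose a constant fraction of their training set to a tracer. For $p\in(1,2]$, this happens essentially as soon as private learning becomes impossible. We show that this dichotomy does not extend to individual problems, even with linear losses. For every $p\in[1,\infty)$ and every small $\alpha$, we construct a problem with sample complexity $\Theta(1/\alpha^2)$ on which private learners have constant excess risk, up to any prescribed sample size. Yet a sample-optimal learner exposes only $1+O(\alpha)$ samples in expectation, and exposing $1-O(\alpha)$ is necessary. The dimension is exponential in $1/\alpha$. In polynomial dimension, the construction has $\Theta(\sqrt n/\log n)$ traceable samples out of $n$. In infinite dimension, every monotone growth rate between $1$ and $\alpha^{-\max\{2,p\}}$ is, up to constants, the optimal number of traceable samples for a single non-private problem.

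## 1 Introduction

A tracing attack examines a trained model and decides which candidate records were used to train it. A successful attack rules out differential privacy (DP), and many lower bounds for private learning are proved this way [BUV14, DSSUV15]. The attack also measures how badly privacy fails. A model that gives away one record and a model that gives away half of its training set are both non-private, but they have memorized very different amounts.

This difference is captured by the *recall* of a tracer, the expected number of training samples that it accuses. The tracer must be *sound*: it may accuse a fresh sample with probability at most $\xi$. On $n$ samples, recall $n\xi$ is achievable without looking at the model.

Voitovych, Haghifam, Attias, Dziugaite, Livni and Roy [VHADLR25] studied recall in SCO, where a learner minimizes the expectation of a convex Lipschitz loss over a convex subset of the $\ell_p$ unit ball. For $p\in(1,2]$ they exhibited a sharp transition. If the target excess risk $\alpha$ is achievable privately, nothing needs to be exposed. Slightly below that risk, every learner for their problem can be traced with recall $\Omega(1/\alpha^2)$, the order of the entire sample complexity. They contrasted this with classification, where thresholds cannot be learned privately but can be learned with bounded recall. They asked which settings force a constant fraction of the sample to be traceable.

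Their theorems concern particular hard problems. It is natural to suspect that the geometry alone forces the transition, because the known counterexample does not fit inside it. For $1<p<\infty$, convex Lipschitz problems have dimension-free online regret [ST10], so they cannot contain arbitrarily many thresholds with a fixed margin. This leads to our question:

*If an SCO problem is far beyond the reach of private learners, how many samples must an accurate learner expose?*

### 1.1 Contributions

We show that the answer can be one, and that every larger answer up to the worst-case rate also occurs. All our problems have linear losses.

**A single traceable sample.** For all small $\alpha$ and all $N$, we construct a problem on which private learners with $N$ samples have excess risk above $1/100$. A learner with the optimal $n=O(1/\alpha^2)$ samples reaches risk $\alpha$, and every tracer against it has recall at most
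$$1+\alpha+4n\xi .$$
Conversely, every learner with risk $\alpha$ and at most $N$ samples can be traced with recall $1-O(\alpha)$ (Theorem 2.4). The constant private risk matters here. Multiplying a hard loss by $O(\alpha)$ also gives bounded recall, but then even a constant output has risk $O(\alpha)$.

**Polynomial dimension.** The preceding problem has dimension exponential in $1/\alpha$. It belongs to a family with a parameter $R$, dimension $\mathrm{poly}(e^R,N)$ and optimal recall $\Theta(1+1/(\alpha R))$ (Theorem 2.5). In polynomial dimension this gives recall $\Theta(\sqrt n/\log n)$.

**All growth rates.** In infinite dimension, one problem can serve for all $\alpha$. We show that its optimal recall can follow any prescribed nonincreasing function between $1$ and $\alpha^{-\max\{2,p\}}$, up to constants (Theorem 2.7). For $1<p<\infty$, the upper limit is the worst-case sample complexity and cannot be exceeded.

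| Problem | Dimension | Private risk | Optimal recall |
|---|---|---|---|
| [VHADLR25] | $\mathrm{poly}(N)$ | $\Omega(1)$ | $\Theta(1/\alpha^2)$ |
| Theorem 2.5 | $\mathrm{poly}(N)$ | $\Omega(1)$ | $\Theta\big(1/(\alpha\log(1/\alpha))\big)$ |
| Theorem 2.4 | $e^{O(1/\alpha)}\mathrm{poly}(N)$ | $\Omega(1)$ | $1\pm O(\alpha)$ |
| Theorem 2.7 | $\infty$ | $\Omega(1)$ | any rate from $1$ to $1/\alpha^2$ |

*Table 1: The case $p=2$. The first three rows allow up to $N\gg1/\alpha^2$ samples and use soundness $e^{-N}$. Their upper bounds are attained with $O(1/\alpha^2)$ samples. The last row allows any sample size and lets $\xi\to0$.*

### 1.2 Technical contributions

The first ingredient is a linear problem whose risk behaves like the *logarithm* of a distance. A well-chosen sample approximates any center up to a factor of $2$ in distance. In high dimension, a private algorithm loses a far larger factor. Taking logarithms and normalizing makes the first loss $\alpha$ and the second a constant. The resulting gain is a positive semidefinite kernel, so it defines a bounded linear problem in $\ell_2$.

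The second ingredient is an upper bound on recall for learners that build candidates from their own samples. Only the samples used in the *winning* candidate are exposed. The others are protected on average, even though the learner is not DP with respect to them.

### 1.3 Related Work

The closest works are [VHADLR25] and its Euclidean predecessor [ADHLR24]. Our results are consistent with their theorems and show that the choice of hard problem in them is essential.

For classification, privacy lower bounds for thresholds are due to [BNSV15, ALMM19], and stronger bounds at VC dimension two to [ST26]. Upper bounds on recall in that setting come from conditional mutual information [SZ20, VHADLR25]; see [HW26] for recent work on that quantity. Finite classes can be turned into $\ell_1$ problems by optimizing over randomized classifiers. This conversion does not give bounded Lipschitz problems for $p>1$. We know of no earlier $\ell_2$ problem that combines constant private risk with bounded recall at arbitrarily small risk.

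Several of our tools are classical. That the logarithm of a metric is tree-like up to an additive constant goes back to Gromov [Gro87], and mixtures of Gaussian kernels to Schoenberg [Sch38]. Lemma 3.3 combines the tangent bound behind mean shift [CM02] with Maurey's sampling argument [Pis81], and parallels coresets for enclosing balls [BC03]. Building candidates on one subsample and running the exponential mechanism [MT07] on another is standard in semi-private learning [BNS13, ABM19], where the whole first subsample is treated as public. Our tracer is the inner-product attack of [DSSUV15]. The hardness of privately locating a cluster, even up to a large multiple of its radius, is also known [PTU24]. We prove the version we need.

## 2 Problem Setup and Main Results

An SCO problem $\mathcal P=(\Theta,\mathcal Z,f)$ consists of a convex parameter set, a data space and a loss that is convex in the parameter. For a distribution $\mathcal D$ on $\mathcal Z$, write
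$$F_{\mathcal D}(\theta)=\mathbb E_{Z\sim\mathcal D}f(\theta,Z),\qquad \mathcal E_{\mathcal D}(\theta)=F_{\mathcal D}(\theta)-\inf_\Theta F_{\mathcal D}.$$
Throughout, $q$ is the conjugate exponent of $p$ and $\|\cdot\|$ is the Euclidean norm. Constants are universal unless they carry a subscript $p$.

**Definition 2.1 ($\alpha$-learner).** A randomized algorithm $\mathcal A_n$ on $n$ samples is an *$\alpha$-learner* if $\mathbb E\,\mathcal E_{\mathcal D}(\mathcal A_n(S))\le\alpha$ for every $\mathcal D$, where $S\sim\mathcal D^{\otimes n}$. The least $n$ for which one exists is the *sample complexity*.

**Definition 2.2 (Linear $\ell_p$ problem).** A problem is a *linear $\ell_p$ problem* if $\Theta$ lies in the unit ball of $\ell_p^d$, or of the sequence space $\ell_p$, and $f(\theta,z)=-\langle\theta,b_z\rangle$ with $\|b_z\|_q\le1$.

Such a loss is $1$-Lipschitz in $\ell_p$ and takes values in $[-1,1]$. In finite dimension, these problems belong to the class studied in [VHADLR25].

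### 2.1 Tracing

We use the tracers of [VHADLR25]. They may depend on the learner and have unlimited computational power.

**Definition 2.3 (Recall).** A *tracer* consists of a distribution $\mathcal D$, a score $\phi:\Theta\times\mathcal Z\to\mathbb R$ and a threshold $\lambda$. Draw $Z_0,\dots,Z_n$ independently from $\mathcal D$ and let $\hat\theta=\mathcal A_n(Z_1,\dots,Z_n)$. The tracer *accuses* $z$ if $\phi(\hat\theta,z)\ge\lambda$. It is *$\xi$-sound* if it accuses $Z_0$ with probability at most $\xi$. Define
$$\mathrm{Rec}(\mathcal A_n,\xi)=\sup_{\xi\text{-sound tracers}}\mathbb E\,\big|\{i\in[n]:Z_i\text{ is accused}\}\big|.$$

### 2.2 Main Results

#### 2.2.1 Recall of sample-optimal learners

**Theorem 2.4.** *Let $p\in[1,\infty)$, $\alpha\in(0,1/100]$ and let $N\ge4$ be an integer. There is a finite-dimensional linear $\ell_p$ problem with the following properties.*

1. *Its sample complexity at risk $\alpha$ is $\Theta(1/\alpha^2)$.*
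2. *No $(1,\frac1{4N})$-DP algorithm with at most $N$ samples is a $\frac1{100}$-learner.*
3. *Some $\alpha$-learner with $n=O(1/\alpha^2)$ satisfies $\mathrm{Rec}(\mathcal A_n,\xi)\le1+\alpha+4n\xi$ for every $\xi\in(0,1)$.*
4. *Every $\alpha$-learner with $n\le N$ satisfies $\mathrm{Rec}(\mathcal A_n,e^{-N})\ge1-37\alpha$.*

This is the case $R=1/\alpha$ of the next theorem, which trades recall against dimension.

**Theorem 2.5.** *Let $p,\alpha,N$ be as above, let $R\ge\ln(1/\alpha)$, and put $k=\lceil1/(\alpha R)\rceil$. There is a linear $\ell_p$ problem of dimension $d\le(e^RN)^{C_p}$ that satisfies items 1 and 2 of Theorem 2.4, together with the following.*

3. *Some $\alpha$-learner with $n=O(1/\alpha^2)$ satisfies $\mathrm{Rec}(\mathcal A_n,\xi)\le k+\alpha+4n\xi$ for every $\xi\in(0,1)$.*
4. *Every $\alpha$-learner with $n\le N$ satisfies $\mathrm{Rec}(\mathcal A_n,e^{-N})\ge\max\{1-37\alpha,\ ck\}$, where $c>0$ is universal.*

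Take $R=\ln(1/\alpha)$ and let $N\gg1/\alpha^2$ be polynomial in $1/\alpha$. The dimension is then polynomial. With $n=\Theta(1/\alpha^2)$, the optimal recall is $\Theta(\sqrt n/\log n)$ throughout $e^{-N}\le\xi\le1/n$.

We do not know whether another problem with constant private risk can do better in polynomial dimension. Our construction suggests $1/(\alpha\log d)$ as the rate to aim for in a lower bound covering all such problems.

#### 2.2.2 Recall profiles

We next fix the problem and vary the risk, with no restriction on the sample size.

**Definition 2.6.** The *recall profile* of $\mathcal P$ is
$$m_{\mathcal P}(\alpha)=\inf_n\ \inf_{\alpha\text{-learners }\mathcal A_n}\ \lim_{\xi\downarrow0}\mathrm{Rec}(\mathcal A_n,\xi).$$

The profile is nonincreasing and is at most the sample complexity. For $1<p<\infty$ the latter is $O_p(\alpha^{-\max\{2,p\}})$ [NY83, ST10]. There is essentially no other restriction on its growth.

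**Theorem 2.7.** *Let $p\in[1,\infty)$, and let $g:(0,1]\to[1,\infty)$ be nonincreasing with $g(\alpha)\le\alpha^{-\max\{2,p\}}$. There is a linear problem $\mathcal P$ in the sequence space $\ell_p$ such that*
$$\tfrac14\,g(200\alpha)\le m_{\mathcal P}(\alpha)\le g(\alpha)\qquad\text{for all }\alpha\in(0,1/200].$$
*Moreover, $m_{\mathcal P}(\alpha)\ge1-48\alpha$ for all $\alpha>0$. For every $n$ and every finite $\varepsilon$, no $(\varepsilon,\frac1{2n})$-DP algorithm on $n$ samples is a $\frac1{100}$-learner.*

For example, non-private problems in $\ell_2$ can have profile $\Theta(\log\log(1/\alpha))$, or $\Theta(\alpha^{-\gamma})$ for any $\gamma\in[0,2]$. The choice $g\equiv1$ gives a counterpart of thresholds in Hilbert space: the problem is not privately learnable, and its profile tends to exactly $1$. Unlike those of Theorem 2.5, the learners in Theorem 2.7 are not claimed to be sample-optimal.

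## 3 Overview of the Proof

We state four lemmas and explain how they combine. The lemmas are proved in Appendix B and the theorems in Appendix C.

### 3.1 General framework: selection from pools

Consider a loss with values in $[-1,1]$. Fix integers $k,t\ge1$ and $s\ge2$, a finite nonempty set $\Sigma$, and a measurable map $h:\mathcal Z^k\times\Sigma\to\Theta$.

The *pool learner* uses $n=ks+t$ samples. It splits them into $k$ pools $(Z_{l,i})_{i\in[s]}$, $l\in[k]$, and a validation set of size $t$ with empirical risk $\hat F$. It forms the $M=s^k|\Sigma|$ candidates
$$\theta_c=h(Z_{1,i_1},\dots,Z_{k,i_k},\sigma),\qquad c=(i_1,\dots,i_k,\sigma).$$
It draws $c$ with probability proportional to $\exp(-t\hat F(\theta_c)/4)$ and outputs $\hat\theta=\theta_c$.

**Lemma 3.1.** *The pool learner has the following properties.*

*(a) For every $\mathcal D$,*
$$\mathbb E F_{\mathcal D}(\hat\theta)\le\mathbb E\min_cF_{\mathcal D}(\theta_c)+\frac{4\ln M}{t}+\mathbb E\max_c\,(F_{\mathcal D}-\hat F)(\theta_c).$$
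*The last term is at most $\sqrt{2\ln M/t}$.*

*(b) For every $\xi$, $\ \mathrm{Rec}(\mathcal A_n,\xi)\le k+4n\xi+ks\,2^{1-s}$.*

Replacing one pool sample can change the output completely, so part (b) does not follow from DP. The proof uses the fact that a random replacement has a constant chance of carrying no more weight than the rest of its pool.

### 3.2 The logarithmic kernel

For $R\ge2$, define
$$\psi(u)=\frac1R\int_{e^{-R}}^1e^{-\omega u}\,\frac{d\omega}{\omega},\qquad K(x,y)=\psi(\|x-y\|^2).$$
On $1\le u\le e^R$, one should think of $\psi(u)$ as $1-(\ln u)/R$. The function $\psi$ is positive, strictly decreasing and convex. It satisfies $\psi(0)=1$ and $\psi(u)\le\exp(-e^{-R}u)$. Differentiation gives
$$-u\psi'(u)=\frac{\exp(-e^{-R}u)-e^{-u}}R\le\frac1R.\tag{1}$$

Suppose that $y'$ is at least as close to $x$ as $y$ is. Then $\|y'-y\|\le2\|x-y\|$, and integrating (1) yields
$$K(y',y)\ge K(x,y)-\frac{\ln4}R.\tag{2}$$
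This explains why one sample suffices. The sample nearest to the best center is almost as good as that center, except on the few test points that are nearer still.

Fix $\eta\in(0,1/100]$ and an integer $N\ge4$, and set
$$L=2e^{R/4},\qquad\tau=16L,\qquad\rho=64e^R/\eta,\qquad D=\lceil700L^2N^2(N+1/\eta)\rceil.\tag{3}$$
Let $B\subset\mathbb R^D$ be the closed Euclidean ball of radius $\rho$ about the origin. Let $\pi$ be the projection onto $B$.

**Lemma 3.2.** *For every $p\in[1,\infty)$ there are Borel maps $a,b:B\to\mathbb R^d$ and $v:B\to\mathbb R^{d_0}$, each taking finitely many values, such that for all $x,y\in B$,*
$$\|a(x)\|_p\le1,\qquad\|b(y)\|_q\le1,\qquad\|v(x)\|^2\le2,$$
$$4\langle a(x),b(y)\rangle=\langle v(x),v(y)\rangle\ge0,\qquad|\langle v(x),v(y)\rangle-K(x,y)|\le\eta.$$
*Here $d\le C_p\big(\eta^{-2}D\ln(\rho/\eta)\big)^{\max\{1,p/2\}}$.*

Our basic problem $\mathcal P(R,\eta,N)$ is
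$$\Theta=\operatorname{conv}a(B),\qquad\mathcal Z=\mathbb R^D,\qquad f(\theta,z)=-\langle\theta,b(\pi z)\rangle.$$
Its loss takes values in $[-1/2,0]$. For $x\in B$, define the gain and the gap
$$G_{\mathcal D}(x)=\mathbb E_{Z\sim\mathcal D}K(x,\pi Z),\qquad\Delta_{\mathcal D}(x)=\max_BG_{\mathcal D}-G_{\mathcal D}(x).$$
A linear function on $\Theta$ is minimized at a point of $a(B)$. Lemma 3.2 therefore gives
$$|4\,\mathcal E_{\mathcal D}(a(x))-\Delta_{\mathcal D}(x)|\le2\eta.\tag{4}$$

Averaging $k$ well-chosen samples improves the error in (2) by a factor of $k$.

**Lemma 3.3.** *For every $\mathcal D$ and $\kappa\in(0,1)$, $k$ independent pools of size $s$ satisfy*
$$\mathbb E\min_{i_1,\dots,i_k}\Delta_{\mathcal D}\Big(\frac1k\sum_{l=1}^k\pi Z_{l,i_l}\Big)\le\frac1{kR}+2\kappa+ke^{-\kappa s}.$$

### 3.3 The tracing lemma

Let $\mathcal D_\mu=\mathcal N(\mu,I/D)$, a cluster of radius about $1$. A learner with small constant risk must locate $\mu$ to within distance $L$. This is a very coarse requirement, but in dimension $D$ it already forces a detectable correlation with some sample.

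**Lemma 3.4.** *For $\mathcal P(R,\eta,N)$ there are scores $\phi_{\mu,\zeta}$, indexed by $\mu\in\mathbb R^D$ and $\zeta\in[0,1]$, with the following properties at the threshold $\lambda=1/(4N)$.*

*(a) For all $\mu,\zeta,\theta$, we have $\Pr_{Z\sim\mathcal D_\mu}[\phi_{\mu,\zeta}(\theta,Z)\ge\lambda]\le e^{-N}$.*

*(b) Let $0\le n\le N$. Draw $\mu\sim\mathcal N(0,\tau^2I/D)$, then $S\sim\mathcal D_\mu^{\otimes n}$, and an independent uniform $\zeta$. Let $\hat\theta$ be any randomized function of $S$, and put $\beta=\mathbb E\,\mathcal E_{\mathcal D_\mu}(\hat\theta)$. For every $\gamma\in(0,1/6]$, with probability at least $1-\eta-4(\beta+\eta)/\gamma$, the number of accused samples is at least*
$$\max\Big\{1,\ \frac1{128\,(e^{3R\gamma}-1)}\Big\}.$$

### 3.4 Final steps

For Theorem 2.5, Lemmas 3.1 and 3.3 give the learner. Lemma 3.4 gives the recall lower bound when $\gamma=\Theta(\alpha)$, and the privacy lower bound when $\gamma=1/6$.

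For Theorem 2.7, we place basic problems with $R=N=j\to\infty$ on disjoint coordinates. Every learner is traced on the problems with large $j$. On the other hand, at a given risk $\alpha$, one sample handles all problems with $j\gg1/\alpha$. The remaining problems have finitely many vertices in total, and the validation set can choose among them. This gives profile $1$. A product of $k$ copies has profile about $k$, and scaling it sets the risk below which it must be solved. One such product for each dyadic scale produces the profile $g$.

## A Additional preliminaries

**Fact A.1** (Inner-product form of [JL84]). For any $m\ge2$ unit vectors in a Hilbert space and any $\eta\in(0,1)$, there are $m$ vectors in dimension $O(\eta^{-2}\ln m)$ whose Gram matrix differs from theirs by at most $\eta$ in every entry.

**Fact A.2** ([FLM77]). For every $p\in[1,\infty)$ and $d_0$, there are $d\le C_pd_0^{\max\{1,p/2\}}$ and a linear map $T:\mathbb R^{d_0}\to\mathbb R^d$ with $\|v\|/2\le\|Tv\|_p\le\|v\|$ for all $v$.

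By the Hahn–Banach theorem, each $w\in\mathbb R^{d_0}$ then has a counterpart $w^\sharp\in\mathbb R^d$ with
$$\|w^\sharp\|_q\le\|w\|,\qquad\langle Tv,w^\sharp\rangle=\tfrac12\langle v,w\rangle\quad\text{for all }v.\tag{5}$$

An algorithm is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A_n(S)\in E]\le e^\varepsilon\Pr[\mathcal A_n(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one entry. Replace $Z_i$ by an independent copy and apply this to the event that $Z_i$ is accused. Summing over $i$ gives the standard bound
$$\mathrm{Rec}(\mathcal A_n,\xi)\le n(e^\varepsilon\xi+\delta).\tag{6}$$

## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

**Part (a).** Condition on the sample, and let $H\le\ln M$ be the entropy of the chosen index. Then
$$H-\tfrac t4\,\mathbb E\hat F(\hat\theta)=\ln\sum_ce^{-t\hat F(\theta_c)/4}\ge-\tfrac t4\min_c\hat F(\theta_c).$$
Thus $\mathbb E\hat F(\hat\theta)\le\min_c\hat F(\theta_c)+4\ln M/t$. The candidates are independent of the validation set, so $\mathbb E\min_c\hat F(\theta_c)\le\mathbb E\min_cF_{\mathcal D}(\theta_c)$. This proves the displayed inequality.

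Given the pools, each $(F_{\mathcal D}-\hat F)(\theta_c)$ is centered and, by Hoeffding's lemma, subgaussian with variance proxy $1/t$. The expected maximum of $M$ such variables is at most $\sqrt{2\ln M/t}$.

**Part (b).** Fix a $\xi$-sound tracer. Replacing a validation point changes each weight $e^{-t\hat F(\theta_c)/4}$ by a factor of at most $e^{1/2}$, and hence each selection probability by a factor of at most $e$. As in (6), each validation point is accused with probability at most $e\xi\le4\xi$.

By symmetry, it remains to consider the pool sample $Z=Z_{1,1}$. The selected index has $i_1=1$ with probability $1/s$. We bound the probability that $Z$ is accused while $i_1\ne1$.

Condition on the validation set and on pools $2,\dots,k$. Let $w(Z_{1,i})>0$ be the total weight of the candidates with $i_1=i$. These $s$ variables are conditionally i.i.d. Let $r(\theta)=\Pr_{Z_0\sim\mathcal D}[\phi(\theta,Z_0)\ge\lambda]$, and put
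$$U=\sum_{i\ge2}w(Z_{1,i}),\qquad U'=\sum_{c:\,i_1\ne1}e^{-t\hat F(\theta_c)/4}\,r(\theta_c)\le U.$$
Neither quantity depends on $Z$, and the normalizing constant is $U+w(Z)$. Dropping $w(Z)$ from the denominator and then integrating over $Z$ gives
$$\Pr[Z\text{ is accused},\ i_1\ne1]\le\mathbb E[U'/U].$$
Soundness gives $\mathbb E[U'/(U+w(Z))]\le\xi$. Both expectations here are over all the randomness.

Let $w_*$ be a conditional median of $w(Z)$. If $U\ge w_*$, then $w(Z)\le U$ with probability at least $1/2$, so
$$\mathbb E_Z\frac1{U+w(Z)}\ge\frac1{4U}.$$
The event $U<w_*$ requires $s-1$ independent weights to lie strictly below their median. It therefore has probability at most $2^{1-s}$. It follows that $\mathbb E[U'/U]\le4\xi+2^{1-s}$.

Each of the $ks$ pool samples is thus accused with probability at most $1/s+4\xi+2^{1-s}$. Summing over all $n$ samples proves the claim. ∎

### B.2 Proof of Lemma 3.2

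The kernel $K$ is an average of the Gaussian kernels $e^{-\omega\|x-y\|^2}$ with $\omega\le1$. Hence it is positive semidefinite, equals $1$ on the diagonal, and is $1$-Lipschitz in each argument.

Take an $(\eta/4)$-net of $B$ with at most $(1+8\rho/\eta)^D$ points. On the net, $K$ is the Gram matrix of unit vectors. Apply Fact A.1 with error $\eta/4$, and append a coordinate equal to $\sqrt\eta/2$ to every vector. This gives vectors $v(x)$ in dimension $d_0=O(\eta^{-2}D\ln(\rho/\eta))$ such that, on the net,
$$0\le\langle v(x),v(y)\rangle-K(x,y)\le\eta/2.$$
In particular, these inner products are nonnegative and $\|v(x)\|^2\le2$.

Extend $v$ to $B$ by using the nearest net point, breaking ties in a fixed order. By the Lipschitz property, this adds at most $\eta/2$ to the error. Finally, put $a(x)=Tv(x)/\sqrt2$ and $b(y)=(v(y)/\sqrt2)^\sharp$. Fact A.2 and (5) give the remaining assertions. ∎

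### B.3 Proof of Lemma 3.3

Write $Y=\pi Z$, and let $x^*$ maximize $G_{\mathcal D}$ on $B$. Put $w(y)=-\psi'(\|x^*-y\|^2)>0$. Choose a quantile $w_0>0$ with
$$\Pr[w(Y)>w_0]\le\kappa\le\Pr[w(Y)\ge w_0],$$
and let $\tilde w=\min\{w,w_0\}$. By (1), $\tilde w(y)\|x^*-y\|^2\le1/R$.

For all $x,y\in B$,
$$K(x^*,y)-K(x,y)\le\tilde w(y)\big(\|x-y\|^2-\|x^*-y\|^2\big)+2\cdot\mathbf 1\{w(y)>w_0\}.\tag{7}$$
If $w(y)\le w_0$, this is the tangent inequality for the convex function $\psi$. Otherwise, the left side is at most $1$ and the right side is at least $2-1/R$.

Let $\bar w=\mathbb E\tilde w(Y)$. Let $Q$ be the law of $Y$ reweighted by $\tilde w/\bar w$, and let $\bar y$ be its mean. Taking expectations in (7) gives
$$\Delta_{\mathcal D}(x)\le\bar w\big(\|x-\bar y\|^2-\|x^*-\bar y\|^2\big)+2\kappa\le\bar w\|x-\bar y\|^2+2\kappa.$$
If $x$ is the average of $k$ independent draws from $Q$, then $x\in B$ and
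$$\bar w\,\mathbb E\|x-\bar y\|^2=\frac{\bar w}k\,\mathbb E_Q\|Y-\bar y\|^2\le\frac1k\,\mathbb E\big[\tilde w(Y)\|Y-x^*\|^2\big]\le\frac1{kR}.$$

It remains to find such draws in the pools. Accept each projected sample $y$ independently with probability $\tilde w(y)/w_0$. The overall acceptance probability is $\bar w/w_0\ge\kappa$. So every pool contains an accepted sample, except with probability at most $ke^{-\kappa s}$. Conditional on success, the first accepted samples of the $k$ pools are independent draws from $Q$. On failure, we use $\Delta_{\mathcal D}\le1$. ∎

### B.4 Proof of Lemma 3.4

Choose one preimage in $B$ for each of the finitely many points of $a(B)$. Using a triangulation of $\Theta$, write each $\theta$ measurably as a convex combination of these points. Sampling from this combination with the seed $\zeta$ defines a point $x(\theta,\zeta)\in B$ with $\mathbb E_\zeta\,a(x(\theta,\zeta))=\theta$. Define
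$$\phi_{\mu,\zeta}(\theta,z)=\langle x(\theta,\zeta)-\mu,\ z-\mu\rangle\cdot\mathbf 1\{\|x(\theta,\zeta)-\mu\|\le L\}.$$

For a fresh sample, the score is a centered Gaussian of variance at most $L^2/D$. It reaches $1/(4N)$ with probability at most $\exp(-D/(32L^2N^2))\le e^{-N}$. This proves (a).

For (b), put $\hat x=x(\hat\theta,\zeta)$.

**Step 1: small risk places $\hat x$ near $\mu$.** Let $\bar G(x)=\mathbb E_{Z\sim\mathcal D_\mu}K(x,Z)$ and $u=\|x-\mu\|^2$. A Gaussian integral gives
$$\mathbb E\,e^{-\omega\|x-Z\|^2}=(1+2\omega/D)^{-D/2}\exp\Big(-\frac{\omega u}{1+2\omega/D}\Big).$$
For $\omega\le1$, the first factor is at least $1/e$, and $1+2\omega/D\le2$. Using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, we obtain
$$\bar G(\mu)-\bar G(x)\ge\frac1{eR}\int_{e^{-R}}^1\big(1-e^{-\omega u/2}\big)\frac{d\omega}\omega\ge\frac1{eR}\ln\frac{2+u}{2+e^{-R}u}=:\Gamma(u).$$
Note that $0\le\Gamma\le1/e$.

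To account for the projection, let $\nu(\mu)=\mathcal D_\mu(\mathbb R^D\setminus B)$. For every $x\in B$,
$$\Gamma(\|x-\mu\|^2)\le\Delta_{\mathcal D_\mu}(x)+2\nu(\mu).$$
If $\mu\in B$, this follows from $|\bar G-G_{\mathcal D_\mu}|\le\nu(\mu)$. If $\mu\notin B$, it follows from $\nu(\mu)\ge1/2$.

Markov's inequality gives $\mathbb E\nu(\mu)\le(\tau^2+1)/\rho^2\le\eta$. Since the loss is linear, $\mathbb E\,\mathcal E_{\mathcal D_\mu}(a(\hat x))=\beta$. Together with (4), these facts yield
$$\mathbb E\,\Gamma(\|\hat x-\mu\|^2)\le4(\beta+\eta).$$

Suppose that $\Gamma(u)\le\gamma\le1/6$. Then $2+u\le e^{3R\gamma}(2+e^{-R}u)$, and $e^{3R\gamma-R}\le e^{-R/2}\le1/2$. Rearranging gives $u\le4(e^{3R\gamma}-1)$. By Markov's inequality, with probability at least $1-4(\beta+\eta)/\gamma$,
$$\|\hat x-\mu\|^2\le4(e^{3R\gamma}-1)\le L^2.\tag{8}$$

**Step 2: a nearby point correlates with the sample.** Put
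$$n'=n+\tau^{-2},\qquad\bar\mu=\frac1{n'}\sum_iZ_i,\qquad V=n'(\bar\mu-\mu)=\sum_i(Z_i-\mu)-\frac\mu{\tau^2}.$$
Given $S$, the law of $\mu$ is $\mathcal N(\bar\mu,I/(Dn'))$. Hence $V\sim\mathcal N(0,n'I/D)$, and $V$ is independent of $(S,\hat x)$. The numbers $s_i=\langle\hat x-\mu,Z_i-\mu\rangle$ satisfy
$$\sum_is_i=\frac{\|V\|^2}{n'}+\langle\hat x-\bar\mu,V\rangle+\frac{\langle\hat x-\mu,\mu\rangle}{\tau^2}.\tag{9}$$

Let $\Xi$ be the matrix with rows $Z_i-\mu$. Consider the following four events.

- $\|\mu\|\le2\tau$. This fails with probability at most $1/D$.
- $\big|\|V\|^2/n'-1\big|\le1/4$. This fails with probability at most $32/D$.
- $|\langle\hat x-\bar\mu,V\rangle|\le\sqrt{n'}\,\|\hat x-\bar\mu\|/(24L\sqrt N)$. This fails with probability at most $576L^2N/D$.
- $\|\Xi\|_{\mathrm{op}}^2\le2$. This fails with probability at most $2N^2/D$.

The first two bounds are Chebyshev's inequality for $\chi^2_D/D$, which has variance $2/D$. The third is Chebyshev's inequality conditional on $(S,\hat x)$. The fourth follows from Markov's inequality and $\mathbb E\|\Xi\Xi^\top-I\|_F^2=(n^2+n)/D$. By (3), all four events hold except with probability at most $611L^2N^2/D\le\eta$.

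Suppose that they hold together with (8). Then
$$\sqrt{n'}\,\|\hat x-\bar\mu\|\le\sqrt{n'}L+\|V\|/\sqrt{n'}\le\sqrt{2N}L+2\le3L\sqrt N.$$
The three terms in (9) are therefore at least $3/4$, $-1/8$ and $-2L/\tau=-1/8$. Thus $\sum_is_i\ge1/2$. When $n=0$, this shows that the five events cannot occur together.

**Step 3: counting the accused samples.** By (8), the score of $Z_i$ is $s_i$. Let $\mathcal I=\{i:s_i\ge1/(4N)\}$. Then $\sum_{i\in\mathcal I}s_i\ge1/2-n/(4N)\ge1/4$, so $\mathcal I$ is nonempty. By the Cauchy–Schwarz inequality,
$$\frac1{16}\le|\mathcal I|\sum_is_i^2\le2|\mathcal I|\,\|\hat x-\mu\|^2\le8|\mathcal I|\,(e^{3R\gamma}-1).$$
This proves (b). ∎

## C Proofs of the main results

### C.1 Proof of Theorems 2.4 and 2.5

It suffices to prove Theorem 2.5. Use $\mathcal P(R,\eta,N)$ with $\eta=\alpha/2$. Since $1/\alpha\le e^R$, the dimension bound follows from (3) and Lemma 3.2.

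**Item 3.** Run the pool learner with $|\Sigma|=1$, $h(z_1,\dots,z_k)=a\big(\frac1k\sum_l\pi z_l\big)$ and
$$s=\Big\lceil\frac{12\ln(1/\alpha)}\alpha\Big\rceil,\qquad t=\Big\lceil\frac{16}{\alpha^2}+\frac{32k\ln s}\alpha\Big\rceil.$$
We have $k\le2/(\alpha\ln(1/\alpha))\le1/\alpha$. Hence $n=ks+t=O(1/\alpha^2)$.

Let $\hat v$ be the mean of $v(\pi Z)$ over the validation set. Every candidate has the form $a(x)$, so Lemma 3.2 gives
$$\mathbb E\max_c\,(F_{\mathcal D}-\hat F)(\theta_c)\le\frac{\sqrt2}4\,\mathbb E\|\hat v-\mathbb E\hat v\|\le\frac1{2\sqrt t}.$$
Combine Lemma 3.1(a), inequality (4), and Lemma 3.3 with $\kappa=\alpha/4$:
$$\begin{aligned}\mathbb E\,\mathcal E_{\mathcal D}(\hat\theta)&\le\frac14\Big(\frac1{kR}+2\kappa+ke^{-\kappa s}+2\eta\Big)+\frac{4k\ln s}t+\frac1{2\sqrt t}\\&\le\frac14\Big(\alpha+\frac\alpha2+\alpha^2+\alpha\Big)+\frac\alpha8+\frac\alpha8\le\alpha.\end{aligned}$$
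Since $k\le1/\alpha\le s$ and $s\ge100$, we have $ks2^{1-s}\le1/s\le\alpha$. Lemma 3.1(b) gives the recall bound.

**Item 4.** By Lemma 3.4(a), each tracer $(\mathcal D_\mu,\phi_{\mu,\zeta},\lambda)$ is $e^{-N}$-sound. Therefore $\mathrm{Rec}(\mathcal A_n,e^{-N})$ is at least their average recall over $(\mu,\zeta)$.

An $\alpha$-learner has $4(\beta+\eta)\le6\alpha$. With $\gamma=1/6$, Lemma 3.4(b) gives recall at least $1-\alpha/2-36\alpha\ge1-37\alpha$. With $\gamma=12\alpha$, it gives recall at least
$$0.49\cdot\max\Big\{1,\ \frac1{128(e^{36R\alpha}-1)}\Big\}.$$
If $36R\alpha\le1$, then $e^{36R\alpha}-1\le72R\alpha$, and this expression is $\Omega(k)$. Otherwise $k\le36$, and it is again $\Omega(k)$.

**Item 2.** Apply Lemma 3.4 with $\beta\le1/100$, $\eta\le1/200$ and $\gamma=1/6$. Every $\frac1{100}$-learner with $n\le N$ has $\mathrm{Rec}(\mathcal A_n,e^{-N})>1/2$. By (6), a $(1,\frac1{4N})$-DP algorithm has recall at most $Ne^{1-N}+1/4<1/2$.

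**Item 1.** The upper bound is contained in item 3. For the lower bound, let $y_+$ and $y_-$ be antipodal points on the boundary of $B$. Let $\mathcal D_\pm$ put mass $1/2+10\alpha$ on $y_\pm$ and the rest on $y_\mp$.

Every $x\in B$ is at distance at least $\rho$ from one of the two points. Hence
$$G_{\mathcal D_+}(x)+G_{\mathcal D_-}(x)=K(x,y_+)+K(x,y_-)\le1+\psi(\rho^2)\le1+\eta.$$
Each of the two gains has maximum at least $1/2+10\alpha$. By (4) and linearity, every $\theta\in\Theta$ satisfies
$$\mathcal E_{\mathcal D_+}(\theta)+\mathcal E_{\mathcal D_-}(\theta)\ge\frac{20\alpha-5\eta}4\ge4\alpha.$$
An $\alpha$-learner therefore requires $2\alpha\ge4\alpha\big(1-\mathrm{TV}(\mathcal D_+^{\otimes n},\mathcal D_-^{\otimes n})\big)$, so the total variation distance is at least $1/2$. Since $\mathrm{KL}(\mathcal D_+\|\mathcal D_-)=O(\alpha^2)$, Pinsker's inequality gives $n=\Omega(1/\alpha^2)$. ∎

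### C.2 Proof of Theorem 2.7

We first assume that $p\ge2$.

**Construction.** For integers $j\ge100$, let $\mathcal P_j=\mathcal P(j,1/j,j)$. We attach a subscript $j$ to its ingredients. For integers $i\ge0$, put $k_i=\lfloor g(2^{-i})\rfloor$ and
$$\Theta_{ij}=2^{-i}\,(\Theta_j)^{k_i}.$$
This scaled Cartesian product lies in the $\ell_p$ unit ball because $k_i\le2^{ip}$. Place the sets $\Theta_{ij}$ on disjoint coordinates of $\ell_p$, and let $\Theta$ be the convex hull of their union.

A data point consists of a *type* $(i,j,l)$, with $l\in[k_i]$, and a vector $z\in\mathbb R^{D_j}$. Its loss is $-\langle\theta_{ijl},b_j(\pi_jz)\rangle$, where $\theta_{ijl}$ is the $l$-th block of $\theta$ in component $(i,j)$. This is a linear $\ell_p$ problem with nonpositive losses. We call the points $2^{-i}(a_j(x_1),\dots,a_j(x_{k_i}))$ the *generators* of component $(i,j)$. Each component has finitely many, and $\Theta$ is the convex hull of all of them.

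**Upper bound.** Fix $\alpha\in(0,1]$ and put $k=\lfloor g(\alpha)\rfloor$. Choose integers $J\ge4/\alpha$ and $s\ge4k/\alpha$. Let $\Sigma$ be the disjoint union of $[k]$ and the finite set of generators with $2^{-i}\ge\alpha$ and $j\le J$.

Define $h(z_1,\dots,z_k,\sigma)$ as follows. If $\sigma$ is a generator, return it. If $\sigma\in[k]$, return a generator of the component $(i,j)$ to which $z_\sigma$ belongs. In this generator, take $x_l$ to be the projected vector of $z_l$ if $l\le k$ and $z_l$ has type $(i,j,l)$. Take $x_l=0$ otherwise.

We claim that, for every $\mathcal D$ and every generator $\theta^*=2^{-i}(a_j(x_l^*))_l$,
$$\mathbb E\min_cF_{\mathcal D}(\theta_c)\le F_{\mathcal D}(\theta^*)+\alpha/2.\tag{10}$$
If $2^{-i}<\alpha$, then $F_{\mathcal D}(\theta^*)\ge-\alpha/2$, while all candidates have nonpositive risk. If $2^{-i}\ge\alpha$ and $j\le J$, then $\theta^*$ is itself a candidate. So assume that $2^{-i}\ge\alpha$ and $j>J$. In particular, $k_i\le k$.

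For $l\le k_i$, define the *$l$-distance* of a data point to be $\|\pi_jz-x_l^*\|$ if it has type $(i,j,l)$, and $\infty$ otherwise. From pool $l$, choose a point of least $l$-distance. Choose arbitrarily from the remaining pools. Let $\sigma$ be an index whose chosen point has finite distance, if there is one, and let $\sigma=1$ otherwise. This defines a candidate $\theta_c$.

Call a fresh point $Z$ *exceptional* if, for some $l\le k_i$, its $l$-distance is strictly smaller than that of every point in pool $l$. By exchangeability, this has probability at most $k/(s+1)$. On this event, $f(\theta_c,Z)-f(\theta^*,Z)\le1$.

Suppose that $Z$ is not exceptional. If it lies outside component $(i,j)$, then $f(\theta_c,Z)\le0=f(\theta^*,Z)$. If it has type $(i,j,l)$, then the point chosen from pool $l$ has the same type and is at least as close to $x_l^*$. By (2) and Lemma 3.2,
$$f(\theta_c,Z)-f(\theta^*,Z)\le\frac14\cdot\frac{\ln4+2}j\le\frac1J.$$
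The expected difference is thus at most $k/s+1/J\le\alpha/2$, which proves (10).

The infimum of $F_{\mathcal D}$ over $\Theta$ equals its infimum over the generators. By (10) and Lemma 3.1(a), the pool learner is an $\alpha$-learner once $t$ is large enough. Lemma 3.1(b) then gives $m_{\mathcal P}(\alpha)\le k+ks2^{1-s}$. Letting $s\to\infty$ yields $m_{\mathcal P}(\alpha)\le g(\alpha)$.

**Lower bound.** Fix an $\alpha$-learner $\mathcal A_n$, a soundness level $\xi>0$ and an index $i$. Take $j\ge\max\{n,100\}$ with $e^{-j}\le\xi$. For $l\in[k_i]$, draw independent pairs $(\mu_l,\zeta_l)$ as in Lemma 3.4 for $\mathcal P_j$. Let $\mathcal D$ choose $l$ uniformly and produce a point of type $(i,j,l)$ with $z\sim\mathcal D_{\mu_l}$.

Block $(i,j,l)$ of the output has the form $2^{-i}t_l\theta_l$ with $t_l\in[0,1]$ and $\theta_l\in\Theta_j$. Fix a measurable choice of this representation. Since losses are nonpositive, replacing $t_l$ by $1$ cannot increase the risk. The numbers $\beta_l=\mathbb E\,\mathcal E_{\mathcal D_{\mu_l}}(\theta_l)$, computed in $\mathcal P_j$, therefore satisfy
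$$\frac1{k_i}\sum_l\beta_l\le2^i\alpha.$$

Give a point of type $(i,j,l)$ the score $\phi_{\mu_l,\zeta_l}(\theta_l,z)$, with threshold $1/(4j)$. By Lemma 3.4(a), this tracer is $\xi$-sound for all values of the pairs $(\mu_l,\zeta_l)$.

Fix $l$. Condition on the types of all samples, and on the means and data of all types other than $(i,j,l)$. Then $\mu_l$ still has its prior law, and $\theta_l$ is a randomized function of at most $j$ samples from $\mathcal D_{\mu_l}$. Apply Lemma 3.4(b) with $\gamma=1/6$ and average over the conditioning. Some sample of type $(i,j,l)$ is accused with probability at least $1-25/j-24\beta_l$.

Summing over $l$, the average recall of these tracers is at least $k_i(1-25/j-24\cdot2^i\alpha)$. Since $j$ can be arbitrarily large, and $\mathcal A_n$ and $\xi$ were arbitrary,
$$m_{\mathcal P}(\alpha)\ge k_i\,(1-24\cdot2^i\alpha)\qquad\text{for every }i\ge0.\tag{11}$$

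Taking $i=0$ gives $m_{\mathcal P}(\alpha)\ge1-24\alpha$. For $\alpha\le1/100$, take instead the largest $i$ with $2^{-i}\ge48\alpha$. Then $2^{-i}<100\alpha$, and (11) gives
$$m_{\mathcal P}(\alpha)\ge k_i/2\ge g(2^{-i})/4\ge g(100\alpha)/4.$$
These bounds imply the stated ones for $p\ge2$.

**The case $p<2$.** Construct the problem in $\ell_2$, and apply Fact A.2 and (5) to each component separately. This gives a linear $\ell_p$ problem and a linear bijection between the parameter sets under which every loss is halved. The new profile at $\alpha$ equals the old profile at $2\alpha$. For $\alpha\le1/200$, it lies between $g(200\alpha)/4$ and $g(2\alpha)\le g(\alpha)$. For all $\alpha$, it is at least $1-48\alpha$.

**Private learners.** By (6), an $(\varepsilon,\frac1{2n})$-DP algorithm satisfies $\lim_{\xi\downarrow0}\mathrm{Rec}(\mathcal A_n,\xi)\le1/2$. Since $m_{\mathcal P}(1/100)\ge0.52$, it cannot be a $\frac1{100}$-learner. ∎
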